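# EXACT AND ASYMPTOTIC SOLVABILITY ALONG A FLAG OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ben-Israel, Charnes and Kortanek [1] classify dual linear programs over a closed convex cone by comparing exact with asymptotic solutions. In geometric form, such a pair is a cone $C$ together with two subspaces $M\subset L$. Suppose both problems are consistent. The primal value $p$ is found by cutting $C$ with $L$, and then adding $M$ and closing. By Duffin's theorem [3], the dual value $d$ is found by taking the same two steps in the other order. A duality gap is thus a failure of the modular law.

Now let constraints be imposed, and variables eliminated, in several blocks, so that $M$ and $L$ are consecutive members of a flag of $k$ subspaces. The steps can be interleaved, and their results can be intersected and added. How many values between $p$ and $d$ arise in this way?

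For consistent pairs in $R^n$, written in the hypograph form of §0, we show that the largest possible number is **2, 3 and 8** for $k=2,3,4$. For $k=5$, one second-order cone representable program in $R^7$, with $p=0$ and $d=1$, yields **every rational number in its gap**. We also show that any closed convex cone in $R^n$ and any four nested subspaces generate only $O(n)$ cones, and that this order is attained.

The closest earlier work is that of Rolf [6]. The free lattice on one element and a chain of $k$ elements has 9 members for $k=2$ and 20 for $k=3$. For $k=4$ it is infinite, and Rolf describes it. Lemmas 2, 4 and 5 rederive his description in the form needed here. What is new is that it collapses for cones (Lemmas 3 and 6), together with the examples. The link between modularity and closed sums goes back, for subspaces, to Mackey [4]. Lattices of convex sets, including infinite ones with few generators, are studied in [2] and [8]. In [7] the gap of a semidefinite program is filled by perturbing the data; here the data stay fixed.

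**0. Notations and preliminaries.** A *cone* is a closed convex cone in $R^n$. We write

$$K\wedge K_1=K\cap K_1,\qquad K\vee K_1=\operatorname{cl}(K+K_1),\qquad \operatorname{lin}K=K\cap(-K).$$

Polarity $K\mapsto K^*$ is an involution that exchanges $\wedge$ and $\vee$. Every statement below therefore has a *polar statement*.

A *flag* is a chain of subspaces $L_1\subset\dots\subset L_k$, with repetitions allowed. Given a cone $C$ and a flag, $\Lambda$ is the lattice they generate under $\wedge$ and $\vee$. Cones between two subspaces $M\subset L$ are identified with cones in $L/M$. In a plane with coordinates $(\tau,t)$, put

$$W_v=\{\tau\ge0,\ t\le v\tau\},\qquad v\in R.$$

DEFINITION. (i) $(C,M,L)$ is a *program*, with values $p\le d$, if $L/M$ is a plane with coordinates in which

$$(C\wedge L)\vee M=W_p,\qquad (C\vee M)\wedge L=W_d .$$

(ii) Let $M,L$ be consecutive members of a flag. Then $v$ is a *mixed value* of the program if $W_v\in\Lambda$.

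This covers the problems of [1],

$$\sup\{(c,x):Ax=b,\ x\in C_0\},\qquad \inf\{(b,y):A^ty-c\in C_0^*\},$$

whenever both are consistent. Their *hypograph form* is

$$C=\{(x,\tau,t):x\in C_0,\ \tau\ge0,\ t\le(c,x)\},\quad L=\{Ax=\tau b\},\quad M=L\cap\{\tau=t=0\}.$$

Here $p$ is the supremum over exact solutions. The number $d$ is the supremum of $\limsup(c,x_j)$ over sequences $x_j\in C_0$ with $Ax_j\to b$, which is the dual value by [1, Lemma 1].

Two facts will be used repeatedly.

**(S)** *If every generator of a lattice of cones contains $P$ or is contained in $Q$, then the same holds for every member.*

Indeed, the cones with this property form a sublattice. For example, take $P=C\wedge L$ and $Q=M$. Together with its polar statement, this shows that all mixed values lie in $[p,d]$.

**(C)** *Let $S,K$ be cones, with $K$ contained in a subspace $L$. If $S\cap(-K)\subset\operatorname{lin}S\cap\operatorname{lin}K$, then $L\wedge(S\vee K)=(L\wedge S)+K$.*

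Indeed, the hypothesis makes $S+K$ closed [5, Corollary 9.1.3], and $L\cap(S+K)=(L\cap S)+K$.

For a flag of four subspaces we always put

$$X=(C\wedge L_4)\vee L_1,\qquad Y=(C\vee L_1)\wedge L_4 .$$

**1. The mixed values.** The classification is given in the following table. Part 1 of the proof constructs the extremal examples, and Part 2 proves the upper bounds.

THEOREM. *For cones in $R^n$ and flags of $k$ subspaces the following holds. The first row refers to programs and is a maximum over all dimensions. The second row refers to arbitrary cones.*

| | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| largest number of mixed values | 2 | 3 | 8 | infinite |
| number of members of $\Lambda$ | $\le 9$ | $\le 20$ | $\le 72(n+2)$ | can be infinite |

*Moreover:*

(a) *For $k=4$ and every $r\ge1$ there is an example in $R^{2r+4}$ in which $\Lambda$ has more than $r$ members.*

(b) *For $k=5$ there is a program in $R^7$, with $p=0$ and $d=1$, for which every rational number in $[0,1]$ is a mixed value.*

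The entries 9 and 20 are the sizes of the free lattices [6]. We prove the rest.

PROOF. *Part 1. The examples.*

**Example 1 (eight values).** Use coordinates $(\tau,t,u,v_1,v_2,w_1,w_2,z)$ in $R^8$. Let $L_1$ be the $u$-axis, let $L_2$ be the $(u,v_1,v_2)$-space, and let

$$L_3=\{w_1=w_2=z=0\},\qquad L_4=\{z=0\}.$$

Write $[\xi,\eta]=\min\{\tau,\sqrt{\xi\eta}\}$ and $\rho=\sqrt{uz}$. Define $C$ by

$$\tau,u,v_1,w_1,z\ge0,\qquad v_2+\rho\ge0,\qquad 0\le w_2\le\rho,$$

$$t\le[u,w_1]+[v_2+\rho,w_1]+[v_1,w_1]+2[u,z]+[v_1,w_2]+[v_1,z].$$

The functions involved are continuous, concave and positively homogeneous, so $C$ is a cone. Letting $u\to\infty$ gives

$$X=\{\tau,v_1,v_2,w_1\ge0,\ w_2=z=0,\ t\le\tau+[v_2,w_1]+[v_1,w_1]\},$$

$$C\vee L_1=\{\tau,v_1,w_1,w_2,z\ge0,\ t\le4\tau+[v_1,w_1]+[v_1,w_2]+[v_1,z]\}.$$

To verify these, note that each right side is closed and contains the sum in question. Its points at which $w_1,w_2,z$ are positive, except where forced to vanish, are dense in it and belong to that sum.

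The cone $Y$ is obtained from the second formula by putting $z=0$. Hence $Y\wedge L_2=L_2\cap\{v_1\ge0\}$. Also $X\vee L_3=\{w_1\ge0,\ w_2=z=0\}$. The same verification now gives

$$X\vee(Y\wedge L_2)=\{\tau,v_1,w_1\ge0,\ w_2=z=0,\ t\le2\tau+[v_1,w_1]\},$$

$$Y\wedge(X\vee L_3)=\{\tau,v_1,w_1\ge0,\ w_2=z=0,\ t\le4\tau+[v_1,w_1]\}.$$

In each of these cones, cutting by $L_3$ turns every remaining bracket into $0$, while joining with $L_2$ turns it into $\tau$. We obtain the following cones $W_v$ in $L_3/L_2$.

| expression | $v$ | expression | $v$ |
|---|---|---|---|
| $(C\wedge L_3)\vee L_2$ | 0 | $(Y\wedge L_3)\vee L_2$ | 4 |
| $(X\wedge L_3)\vee L_2$ | 1 | $((Y\wedge(X\vee L_3))\vee L_2)\wedge L_3$ | 5 |
| $((X\vee(Y\wedge L_2))\wedge L_3)\vee L_2$ | 2 | $(Y\vee L_2)\wedge L_3$ | 6 |
| $(X\vee L_2)\wedge L_3$ | 3 | $(C\vee L_2)\wedge L_3$ | 7 |

Since $Y\wedge L_3=(C\vee L_1)\wedge L_3$, the flag $L_1,L_2,L_3$ already gives $0,4,7$. The flag $L_2,L_3$ gives $0,7$.

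The other two examples rest on an extension of the construction in [1, §2, Remark (ii)].

LEMMA 1. *Let $P_1,\dots,P_r$ be cones in $R^m$, all containing a cone $O$. Let $C$ consist of the points $(v,u,w)\in R^m\times R^r_+\times R^r_+$ such that*

$$v\in O+v_1+\dots+v_r\quad\text{for some } v_i\in P_i \text{ with } |v_i|^2\le u_iw_i .$$

*Let $N_i$ be the $(u_1,\dots,u_i)$-space and $H_i=\{w_1=\dots=w_i=0\}$, where $H_0$ is the whole space. Then $C$ is a cone, and in $H_r/N_r=R^m$,*

$$(C\wedge H_r)\vee N_r=O,\qquad (C\vee N_r)\wedge H_r=P_1\vee\dots\vee P_r,$$

$$(((C\wedge H_{i-1})\vee N_i)\wedge H_r)\vee N_r=P_i\qquad(1\le i\le r).$$

PROOF. The set $C$ is convex and positively homogeneous. It is closed because the $v_i$ stay bounded along a convergent sequence. The first formula is immediate.

On $C\wedge H_{i-1}$ we have $u_j,w_j\ge0$ for $j>i$, and

$$\operatorname{dist}(v,P_i)\le\sum_{j>i}\sqrt{u_jw_j}.$$

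These conditions are closed and invariant under $N_i$. This gives "$\subset$" in the third formula. Conversely, if $v\in P_i$, then $(v,\varepsilon^{-1}|v|^2e_i,\varepsilon e_i)$ lies in $C\wedge H_{i-1}$, and it tends to $(v,0,0)$ modulo $N_i$ as $\varepsilon\downarrow0$.

The same points give "$\supset$" in the second formula. The reverse inclusion holds because $v\in P_1+\dots+P_r$ on $C$. □

**Example 2 (assertion (a)).** In $R^{2r+2}$, with coordinates $\xi_1,\dots,\xi_{r+1},\eta_1,\dots,\eta_r,\omega$, let

$$O=\{\xi,\eta,\omega\ge0,\ \eta_i^2\le\xi_i\omega\text{ for } i\le r\},\qquad P=\{\eta,\omega\ge0\},$$

$$Q=\{\omega=0\},\qquad Q_0=Q\cap\{\eta_i=\xi_{i+1}\text{ for } i\le r\}.$$

Apply Lemma 1 with the single cone $P\supset O$, and take the flag $N_1\subset N_1+Q_0\subset N_1+Q\subset H_1$ in $R^{2r+4}$. Then $\Lambda$ contains $O,P,Q_0,Q$. Consider the $r+1$ distinct cones

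$$K_j=Q\cap\{\eta_i\le\xi_{i+1}\text{ for } j<i\le r\},\qquad 0\le j\le r.$$

We have $K_0=Q_0\vee(Q\wedge O)$. It suffices to prove that, for $j<r$,

$$K_{j+1}=Q_0\vee\bigl(Q\wedge(O\vee(P\wedge K_j))\bigr).\tag{1}$$

Let $i\le j+1$. Then $P\wedge K_j$ contains the $\xi_i$-axis. Also $O$ contains the point with $\xi_i=1/\varepsilon$, $\eta_i=1$, $\omega=\varepsilon$ and all other coordinates zero. So the right side of (1) contains the positive $\eta_i$-axis. It also contains $K_0$, and hence it contains $K_{j+1}$.

Now let $i>j+1$. On $P\wedge K_j$ we have $\xi_i\ge\eta_{i-1}\ge0$ and $\eta_i\le\xi_{i+1}$. Therefore on $O+(P\wedge K_j)$, and on its closure,

$$\xi_i,\omega\ge0,\qquad \eta_i\le\xi_{i+1}+\sqrt{\xi_i\omega}.$$

Putting $\omega=0$ gives the reverse inclusion in (1).

**Example 3 (assertion (b)).** In $R^3$, with coordinates $(\tau,t,h)$, let $\Pi=\{h=0\}$ and

$$O=W_0\subset\Pi,\qquad P_1=\{|h|\le\tau,\ t\le0\},\qquad P_2=\{|h|\le\tau,\ t\le2h\}.$$

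Lemma 1 gives a second-order cone representable $C\subset R^7$. Take the flag

$$N_1\subset N_2\subset N_2+\Pi\subset H_2\subset H_1,$$

with $M=N_2$ and $L=N_2+\Pi$. Then $P_1,P_2,\Pi\in\Lambda$, and $p=0$. The inequality $t\le\tau+h$ holds on $P_1$ and $P_2$, with equality at $(1,0,-1)\in P_1$ and $(1,2,1)\in P_2$. So $(P_1\vee P_2)\wedge\Pi=W_1$, and $d=1$.

We claim that if $\mu\le\lambda$ are mixed values, then so is

$$\nu=\frac{\lambda}{1+\delta},\qquad \delta=\lambda-\mu .\tag{2}$$

Note that $\mu\le\nu\le1$. The lattice $\Lambda$ contains

$$K=(P_1\vee W_\lambda)\wedge(P_2\vee W_\mu)=\{|h|\le\tau,\ \ t\le\lambda(\tau-|h|),\ \ t\le2h+\mu(\tau-|h|)\}.$$

The inequality $t\le\nu(\tau+h)$ holds on $P_1$. It also holds on $K$. For $h\le0$ it follows from the second bound on $t$. For $h\ge0$ it is the combination of the two bounds with weights $1-\nu$ and $\nu$.

On the other hand, $(2+\delta,2\lambda,\delta)\in K$ and $(\delta,0,-\delta)\in P_1$ have the sum $(2+2\delta,2\lambda,0)$. Hence $(P_1\vee K)\wedge\Pi=W_\nu$, as claimed.

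Taking $\mu=0$ or $\lambda=1$ in (2) shows that the set of mixed values is closed under

$$v\mapsto \frac{v}{1+v}\qquad\text{and}\qquad v\mapsto\frac1{2-v}.$$

A fraction $i/j\in(0,\frac12]$ is the image of $i/(j-i)$ under the first map. A fraction $i/j\in(\frac12,1)$ is the image of $(2i-j)/i$ under the second. Both preimages lie in $[0,1]$ and have smaller denominators, so (b) follows by induction.

*Part 2. The upper bounds.*

Let $k=4$. A prime denotes the expression obtained by exchanging $\wedge$ with $\vee$ and $L_i$ with $L_{5-i}$. Thus $X'=Y$. A statement about primed cones is the polar of the corresponding statement for $C^*$ and the flag $L_4^\perp\subset\dots\subset L_1^\perp$. Put

$$Z_0=(C\wedge L_2)\vee L_1,\qquad Z=(C\wedge L_3)\vee L_1 .$$

Let $\Lambda_1$ be the lattice generated by $L_2$, $L_3$ and the chain

$$L_1\subset Z_0\subset Z\subset X\subset Y\subset Z'\subset Z_0'\subset L_4 .$$

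Let $\Gamma$ be the chain formed by $C$, the four cones $C\wedge L_j$ and the four cones $C\vee L_j$.

LEMMA 2. *$\Lambda=\Lambda_1\cup\Gamma$, and every member of $\Lambda$ between $L_1$ and $L_4$ belongs to $\Lambda_1$. The members strictly between $L_1$ and $L_2$ are among*

$$Z_0,\quad Z\wedge L_2,\quad X\wedge L_2,\quad Y\wedge L_2 .\tag{3}$$

PROOF. Let $K\in\Lambda_1$, and let $j$ be least with $K\subset L_j$. Then $K\supset C\wedge L_j$. This is trivial for $j=1$, and otherwise follows from (S) in $\Lambda$ with $Q=L_{j-1}$. So $K\wedge C=C\wedge L_j\in\Gamma$, and by polarity $K\vee C\in\Gamma$.

For $S=C\wedge L_i$ it follows that $K\wedge S\in\Gamma$, while $K\vee S=K\vee(S\vee L_1)\in\Lambda_1$. The case $S=C\vee L_i$ is polar. Hence $\Lambda_1\cup\Gamma$ is a lattice, and it equals $\Lambda$. The map $K\mapsto(K\wedge L_4)\vee L_1$ sends $\Gamma$ into $\Lambda_1$ and fixes the cones between $L_1$ and $L_4$. This gives the second assertion.

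Now let $K\in\Lambda_1$ lie strictly between $L_1$ and $L_2$. Each generator of $\Lambda_1$ contains $L_2$ or belongs to the chain $L_1,Z_0,Z,X,Y$. By (S), $K\subset Y$. Let $P$ be the first member of this chain containing $K$, and let $Q$ be its predecessor. Each generator contains $P\wedge L_2$ or is contained in $Q$. By (S), $K=P\wedge L_2$. □

Next put

$$U=X\vee L_2,\qquad U'=Y\wedge L_3,\qquad T=U\wedge U',\qquad T'=U\vee U'.$$

For cones $K\subset T$ define

$$\alpha(K)=L_3\wedge(X\vee K),\qquad \beta(K)=Y\wedge(L_2\vee K).$$

Both maps are monotone and idempotent, and both images lie between $K$ and $T$. Moreover

$$X\vee\alpha(K)=X\vee K,\qquad L_2\vee\beta(K)=L_2\vee K.\tag{4}$$

Let $G_i=Z\wedge L_2$ for $i<0$, let $G_0=Z$, and for $i\ge-2$ let

$$G_{i+3}=\alpha(G_i)\quad(i\text{ odd}),\qquad G_{i+3}=\beta(G_i)\quad(i\text{ even}).$$

Thus $G_1=Y\wedge L_2$ and $G_2=X\wedge L_3$. Clearly $G_i\subset G_{i+3}$. The inclusion $G_i\subset G_{i+2}$ holds for $i\le0$, and then for all $i$ by monotonicity. Consequently

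$$G_i\subset G_j\quad\text{whenever } j\ge i+2.\tag{5}$$

The next lemma is where convexity and finite dimension enter.

LEMMA 3. *Let $i\ge2$ be even, and suppose that*

$$x\in G_i,\ -x\in G_{i+3}\ \Longrightarrow\ -x\in G_i .\tag{6}$$

*Then $G_{i+3}$ contains every $G_j$. Condition (6) holds for some even $i$ with $2\le i\le 6n+2$, so the sequence $G_j$ is constant for $j\ge6n+7$.*

PROOF. Put $S=X\vee G_{i-3}$ and $K=G_{i+3}$. Then $L_3\wedge S=G_i\subset K\subset L_3$ and $S\vee K=X\vee K$.

If $x\in S$ and $-x\in K$, then $x\in G_i$. By (6), $\pm x\in G_i\subset S\cap K$. So (C) applies and gives

$$\alpha(K)=G_i+K=K.$$

Also $\beta(K)=K$, since $K=\beta(G_i)$. As $K$ contains $G_{-2},G_{-1},G_0$, it contains every $G_j$. By (5), $G_j=K$ for $j\ge i+5$.

If (6) fails, then $\operatorname{lin}G_{i+3}$ is strictly larger than $\operatorname{lin}G_i$. Along the chain $G_2\subset G_5\subset G_8\subset\cdots$ this can happen at most $n$ times. So (6) holds for one of $i=2,8,\dots,6n+2$. □

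LEMMA 4. *The lattice $\mathcal G$ generated by the $G_i$ has at most $30n+40$ members. For each $K\in\mathcal G$ there are an odd $i\ge-1$ and an even $j\ge-2$ with*

$$X\vee K=X\vee G_i,\qquad L_2\vee K=L_2\vee G_j .$$

PROOF. By (5) and (S), for every $K\in\mathcal G$ and every $i$,

$$K\supset G_i\quad\text{or}\quad K\subset G_{i+1}.\tag{7}$$

Let $\mathcal D_i$ be the lattice, with at most four members, generated by $G_i\vee G_{i+1}$ and $G_{i+2}\wedge G_{i+3}$. By (5), both generators of $\mathcal D_i$ lie in both generators of $\mathcal D_{i+1}$. So $\mathcal D=\bigcup_i\mathcal D_i$ is a lattice.

Let $K\in\mathcal D$. By (7), $K\vee G_j$ equals $G_j$ or $K\vee(G_{j-1}\vee G_j)$. Likewise $K\wedge G_j$ equals $G_j$ or $K\wedge(G_j\wedge G_{j+1})$. Any two of the $G_j$ are comparable or consecutive. Hence $\mathcal G=\mathcal D\cup\{G_j\}$.

For $i\le-2$ we have $\mathcal D_i=\{G_{-1}\}$. By Lemma 3, the indices $-1\le i\le6n+6$ therefore supply all members, at most five each.

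The last assertion is clear if $K$ is the eventual value of the sequence. Otherwise let $i$ be the largest odd index with $G_i\subset K$. By (7), $K\subset G_{i+3}=\alpha(G_i)$, and (4) gives $X\vee K=X\vee G_i$. The argument for $j$ is the same. □

Define the two chains

$$\mathcal X=\{X\vee G_i: i\text{ odd}\}\cup\{X\vee T,\ (X\vee U')\wedge U,\ Y\wedge U\},$$

$$\mathcal M=\{L_2\vee G_i: i\text{ even}\}\cup\{L_2\vee T,\ (L_2\vee U')\wedge U,\ L_3\wedge U\}.$$

Put $\mathcal T=\mathcal G\cup\{T\}$ and $\mathcal H=\mathcal T\cup\mathcal X\cup\mathcal M\cup\{U\}$.

LEMMA 5. *$\Lambda_1=\mathcal H\cup\mathcal H'\cup\{L_1,Z_0,Z_0',L_4\}$, and $\Lambda$ has at most $72(n+2)$ members.*

PROOF. We first show that $\mathcal H$ is a lattice. Its largest member is $U$, and $\mathcal T$ is a lattice. Let $P\in\mathcal X$, $Q\in\mathcal M$ and $K\in\mathcal T$. The cone $P\wedge L_3$ is some $\alpha(G_i)$ or is $T$. The cone $Q\wedge Y$ is some $\beta(G_i)$ or is $T$. So both lie in $\mathcal T$. Using Lemma 4,

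$$P\vee Q=U,\qquad P\wedge Q=(P\wedge L_3)\wedge(Q\wedge Y)\in\mathcal T,$$

$$P\vee K=P\vee(X\vee K)\in\mathcal X,\qquad P\wedge K=(P\wedge L_3)\wedge K\in\mathcal T.$$

In the same way $Q\vee K\in\mathcal M$ and $Q\wedge K\in\mathcal T$. By polarity, $\mathcal H'$ is also a lattice.

Next, $U\wedge K\in\mathcal H$ for every $K\in\mathcal H'$:

- The members of $\mathcal T'$ contain $U$.
- For $K=U'$, $X\vee U'$ or $L_2\vee U'$, the meet is listed in $\mathcal H$.
- The other members of $\mathcal X'$ lie between $Y\wedge U$ and $Y$, so the meet is $Y\wedge U$.
- The other members of $\mathcal M'$ lie between $L_3\wedge U$ and $L_3$, so the meet is $L_3\wedge U$.

Hence $P\wedge K=P\wedge(U\wedge K)\in\mathcal H$ for all $P\in\mathcal H$ and $K\in\mathcal H'$. By polarity $P\vee K\in\mathcal H'$. So $\mathcal H\cup\mathcal H'$ is a lattice. It contains $Z,X,L_2,Z',Y,L_3$ and lies between $Z_0$ and $Z_0'$. This proves the formula.

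The cones $X\vee G_i$ and $L_2\vee G_i$ in $\mathcal X\cup\mathcal M$ number at most $6n+10$. So $\mathcal H$ has at most $(30n+40)+(6n+10)+8=36n+58$ members. By Lemma 2, $\Lambda$ has at most $2(36n+58)+4+9\le72(n+2)$. □

LEMMA 6. *If $(C,L_2,L_3)$ is a program, it has at most eight mixed values.*

PROOF. The map $K\mapsto(K\vee L_2)\wedge L_3$ sends $\mathcal H$ into $\mathcal M$ and fixes the cones between $L_2$ and $L_3$. By this, its polar statement, and Lemmas 2 and 5, every $W_v\in\Lambda$ belongs to $\mathcal M\cup\mathcal M'$.

Put $E=L_3\wedge U$ and $E'=L_2\vee U'$. Then

$$\mathcal M=\{L_2\vee G_i: i\text{ even}\}\cup\{L_2\vee T,\ E\wedge E',\ E\}.$$

Both $E$ and $E'$ lie between $W_p$ and $W_d$, so they are comparable. Thus $E\wedge E'$ and $E\vee E'$ belong to $\{E,E'\}$.

We make two further reductions, using only the fact that $\operatorname{lin}W_d=L_2$. Their polar statements also hold, because $W_p$ spans $L_3$.

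First, (6) holds for $i=4$. Indeed, let $x\in G_4$ and $-x\in G_7$. Both cones lie in $T\subset E\subset W_d$, so $x\in L_2$. Hence $-x\in Y\wedge L_2=G_1\subset G_4$. By Lemma 3, (4) and (5),

$$L_2\vee G_i=L_2\vee G_7=L_2\vee G_4\qquad\text{for all even } i\ge4 .$$

Second, $T'=U\vee E'$. The cones $U$ and $E'$ contain $L_2$, and $U\cap(-E')=E\cap(-E')\subset L_2$. So (C) gives $L_3\wedge T'=E\vee E'$. The polar statement is $L_2\vee T=E\wedge E'$.

Apart from $L_2$ and $L_3$, the set $\mathcal M\cup\mathcal M'$ therefore contains at most the eight cones

$$L_2\vee G_0,\quad L_2\vee G_2,\quad L_2\vee G_4,\quad E,\quad E',\quad L_3\wedge G_4',\quad L_3\wedge G_2',\quad L_3\wedge G_0'.\qquad\square$$

It remains to treat programs at an end of the flag. By polarity it is enough to count the members of $\Lambda$ strictly between $L_1$ and $L_2$. For $k=4$ the list (3) has at most four. For $k=3$ put $L_4=L_3$; then $Z=X$, and at most three remain. For $k=2$ put $L_4=L_3=L_2$; then $Z_0=Z=X$, and at most two remain. The theorem is proved. □

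**2. Remarks.** (i) Every mixed value has an exact dual description. If $W_v$ is a lattice expression in $C$ and the $L_i$, then $W_v^*$ is the opposite expression in $C^*$ and the $L_i^\perp$. For $k=2$ these are the two identities between exact and asymptotic values in [1, Lemma 5]. Example 3 gives such an identity at every rational point of a single gap.

(ii) For $k=4$, six of the eight values come from interleaving the two cuts with the two additions. The other two, numbered 2 and 5 in Example 1, use the cone $C$ twice. Lemma 6 shows that no longer expression gives a further value.

(iii) The finiteness of $\Lambda$ for $k=4$ fails in Hilbert space. Take the orthogonal sum of the configurations of Example 2 over all $r$. The lattice operations act on each summand separately, so the recursion (1) never becomes stationary.

(iv) By Lemma 1 with $O=\{0\}$, every lattice generated by $r$ closed convex cones in $R^m$ is a sublattice of some $\Lambda$ with $k=2r$ and $n=m+2r$. We do not know whether some inclusion between lattice expressions holds for all cones and flags, in all dimensions, without following from the lattice axioms and the order of the flag.

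**References**

1. A. Ben-Israel, A. Charnes and K. O. Kortanek, *Duality and asymptotic solvability over cones*, Bull. Amer. Math. Soc. 75 (1969), 318–324; erratum, ibid. 76 (1970), 426.

2. G. M. Bergman, *On lattices of convex sets in $R^n$*, Algebra Universalis 53 (2005), 357–395.

3. R. J. Duffin, *Infinite programs*, in Linear inequalities and related systems, Ann. of Math. Studies 38, Princeton Univ. Press, 1956, pp. 157–170.

4. G. W. Mackey, *On infinite-dimensional linear spaces*, Trans. Amer. Math. Soc. 57 (1945), 155–207.

5. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, 1970.

6. H. L. Rolf, *The free lattice generated by a set of chains*, Pacific J. Math. 8 (1958), 585–595.

7. T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno, *A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms*, Math. Program. 200 (2023), 531–568.

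8. F. Wehrung and M. V. Semenova, *Sublattices of lattices of convex subsets of vector spaces*, Algebra and Logic 43 (2004), 145–161.
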